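# Exact Convex Relaxation of OPF for Radial Networks with Voltage-Dependent Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—The exactness conditions of Li, Chen and Low, and of Gan, Li, Topcu and Low, for the conic relaxation of optimal power flow (OPF) assume constant-power loads. We extend them to smooth voltage-dependent loads, including the full ZIP model. We consider radial networks without line limits, in which voltage upper bounds are absent or enforced through the linearized voltages. A relaxation with one $3\times3$ semidefinite constraint per line is shown to be exact under an a priori condition. For constant-power loads, this condition is weaker than both earlier ones. On resistive line networks with one constant-current load, its threshold is asymptotically best possible among all convex relaxations.

## I. INTRODUCTION

The branch flow model of Baran and Wu [2] describes a radial network by its line flows and its squared voltages and currents. With constant-power loads it has one nonconvex equation per line, and weakening these equations to inequalities gives a second-order cone (SOC) relaxation of OPF. Farivar and Low [3] proved that the relaxation is exact if consumption is unbounded above. Li, Chen and Low [1, Theorem 4] allowed bounded consumption, assuming instead limited reverse flows and no voltage upper bounds. Gan, Li, Topcu and Low [4] gave the now standard condition of this type, C1, and imposed the upper bounds on linearized voltages. Dai [5] recently combined the mechanisms of [3] and [4] region by region.

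Real loads depend on voltage. The usual ZIP model has constant-impedance, constant-current and constant-power parts. The first part is linear in the squared voltage, and linear terms have been treated as line shunts in [6], [7], [8] and as loads in [9]. The constant-current part is a new source of nonconvexity. It has been approximated [10], [11] or relaxed [12], but we know of no a priori exactness theorem that covers it. The argument of [4] also breaks down, because raising a voltage now raises demand.

In this paper we prove such a theorem. As in [1] and [4], there are no line limits, and voltage upper bounds are absent or enforced through linearized voltages. Theorem 3 gives the general condition, and Theorem 5 gives a closed-form test for it. Corollary 6 recovers [1, Theorem 4] and [4, Theorem 2] as special cases. Theorem 7 shows that convexifying the load curves in the SOC relaxation is not enough, and that our test is asymptotically sharp on a family of line networks. We do not claim to subsume [5]–[9], which treat other operating constraints.

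Several ingredients come from earlier work. Semidefinite constraints on voltage magnitudes appear in Oustry [13], and small per-line blocks in Bingane, Anjos and Le Digabel [14]. Improving a relaxed point at fixed injections is the strategy of [4]. Comparing an initial gain with a Neumann series of corrections follows [6], [7].

Section II formulates the problem, Section III proves the results, and Section IV verifies the condition on a utility circuit.

## II. PROBLEM FORMULATION

### A. Branch flow model with voltage-dependent loads

The network is a tree on buses $0,\dots,n$, rooted at the substation $0$, where $v_0>0$ is fixed. Line $j$ joins bus $j$ to its parent $j^-$. We write $k\preceq j$ if line $k$ lies on the path from $0$ to $j$, and $k\prec j$ if also $k\ne j$. Inequalities between complex numbers and the positive part $[\cdot]^+$ are componentwise, and $\langle a,b\rangle=\mathrm{Re}(a^*b)$.

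TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $z_j=r_j+\mathbf ix_j$ | impedance of line $j$, with $r_j>0$, $x_j\ge0$ |
| $v_j,\ \ell_j$ | squared voltage and current magnitudes |
| $S_j,\ T_j$ | power entering and leaving line $j$ |
| $s_j$ | net load that does not depend on voltage |
| $d_j$ | voltage-dependent load |

The model is

$$T_j=s_j+d_j+\sum_{k:\,k^-=j}S_k,\qquad S_j=T_j+z_j\ell_j,\tag{1}$$
$$v_j=v_{j^-}-\langle z_j,S_j+T_j\rangle,\tag{2}$$
$$v_{j^-}\ell_j=|S_j|^2,\tag{3}$$
$$d_j=h_j(v_j).\tag{4}$$

A ZIP load has $h_j(v)=a_jv+b_j\sqrt v$ with $a_j,b_j\in\mathbb C$, and its constant-power part is included in $s_j$. Let $J=\{j:h_j\not\equiv0\}$.

We assume that only line 1 leaves the substation. If there are several feeders, impose our condition on each and apply Theorem 3(a) to each.

### B. Optimal power flow

The operating constraints are

$$s\in\mathcal S,\qquad \underline v_j\le v_j\le\bar v_j,\tag{5}$$

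where $0<\underline v_j\le\bar v_j\le\infty$. Put $\underline v_0=v_0$. Let $P=\mathrm{Re}\,S_1$ be the imported power and $\Lambda=\sum_jr_j\ell_j$ the loss.

**OPF:** minimize $F(s,P,\Lambda)$ subject to (1)–(5).

We require only that $F$ decrease strictly when $P$ and $\Lambda$ both decrease strictly with $s$ fixed. The vector $s$ may be parametrized by device set-points, which our proofs never change. This covers the objectives of [1] and [4]. Two assumptions hold throughout.

**A1.** Every $s\in\mathcal S$ satisfies $s\ge\underline s$. On $[\underline v_j,\bar v_j]$, the function $h_j$ is bounded and $\kappa_j$-Lipschitz, and $h_j\ge\underline d_j$. For $j\notin J$ we take $\underline d_j=0$.

**A2.** For all $s\in\mathcal S$ and all $j$,
$$\hat v_j(s):=v_0-2\sum_{k\preceq j}\Big\langle z_k,\sum_{l\succeq k}(s_l+\underline d_l)\Big\rangle\le\bar v_j .$$

Every solution of (1)–(2) with $\ell\ge0$ and $d\ge\underline d$ has $v\le\hat v(s)$. For ZIP loads with $a_j,b_j\ge0$ and no voltage upper bounds, we may therefore set $\bar v=\hat v(\underline s)$ without losing feasible points. Prescribed upper bounds can be handled as in [4], by including the linear inequalities of A2 in $\mathcal S$. This may shrink the feasible set.

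We extend each $h_j$ continuously to $\mathbb R$ by constants.

## III. EXACT RELAXATION

### A. Conic relaxation

Introduce real variables $u_j$ for $\sqrt{v_j}$, with $u_0=\sqrt{v_0}$, and $\mu_j$ for $\sqrt{v_{j^-}v_j}$. Replace (3) by

$$|v_{j^-}-z_j^*S_j|\le\mu_j,\qquad
\begin{pmatrix}1&u_{j^-}&u_j\\u_{j^-}&v_{j^-}&\mu_j\\u_j&\mu_j&v_j\end{pmatrix}\ \text{is positive semidefinite}.\tag{6}$$

Replace (4) by

$$(u_j,v_j,d_j)\in\mathcal E_j\quad(j\in J),\qquad d_j=0\quad(j\notin J).\tag{7}$$

Here $\mathcal E_j$ is a convex set that contains $(\sqrt v,v,h_j(v))$ for all $v\in[\underline v_j,\bar v_j]$, and on which

$$|d-h_j(v)|\le\chi_j\,(1-u^2/v)\tag{8}$$

for a constant $\chi_j\ge0$. When $\bar v_j<\infty$, such a set is obtained by imposing $\sqrt{\underline v_j}\le u\le\sqrt v$ and $v\le\bar v_j$, together with one of the following.

- For a ZIP load, impose $d=a_jv+b_ju$. Then
$$\kappa_j=|a_j|+\frac{|b_j|}{2\sqrt{\underline v_j}},\qquad \chi_j=\frac{|b_j|\,\bar v_j}{\sqrt{\bar v_j}+\sqrt{\underline v_j}}.$$
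- For $h_j(v)=\psi(\sqrt v)$ with $\psi\in C^2$ and $|\psi''|\le2\theta$, bound the absolute values of the real and imaginary parts of $d-\psi(u)$ by $\theta(v-u^2)$. These constraints are convex, and $\chi_j=\bar v_j\big(\sqrt2\,\theta+\max|\psi'|/(2\sqrt{\underline v_j})\big)$. This covers exponential loads and smooth droop curves.

**ROPF:** minimize $F(s,P,\Lambda)$ subject to (1), (2), (5)–(7).

ROPF is convex if $F$ and $\mathcal S$ are. It is *exact* if each of its optimal solutions satisfies (3) and (4).

Define the gap $\gamma_j=\ell_j-|S_j|^2/v_{j^-}$. Equations (1)–(2) give

$$v_{j^-}v_j-|v_{j^-}-z_j^*S_j|^2=|z_j|^2v_{j^-}\gamma_j.\tag{9}$$

Hence any point satisfying (1), (2), (4), (5) and $\gamma\ge0$ becomes feasible for ROPF on setting $u_j=\sqrt{v_j}$ and $\mu_j=u_{j^-}u_j$. In particular, ROPF is a relaxation of OPF. The next lemma shows that a load can deviate from its curve only if there is a gap upstream.

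**Lemma 1.** *Every feasible point of ROPF satisfies $\gamma\ge0$ and*
$$\sqrt{1-u_j^2/v_j}\le\sum_{k\preceq j}|z_k|\sqrt{\gamma_k/v_k}.$$

*Proof.* By (6) and (9),
$$0\le1-\frac{\mu_j^2}{v_{j^-}v_j}\le\frac{|z_j|^2\gamma_j}{v_j}.$$
The matrix in (6) is the Gram matrix of three nonzero vectors. The sines of the angles between the lines that they span are
$$\sqrt{1-u_j^2/v_j},\qquad\sqrt{1-u_{j^-}^2/v_{j^-}},\qquad\sqrt{1-\mu_j^2/(v_{j^-}v_j)}.$$
These sines satisfy the triangle inequality. Sum it along the path from the root, where $u_0^2=v_0$. ∎

If $J=\emptyset$, or if all loads are ZIP with $b_j=0$, ROPF is therefore equivalent to the usual SOC relaxation.

### B. Sufficient condition for exact relaxation

*1) General radial networks:* A *trial state* is a power flow in which each line $j$ has its own squared voltages $w_j$ and $\omega_j$ at its two ends. Formally, it satisfies (1), with $s\in\mathcal S$ and each $d_j$ in the range of $h_j$, and

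$$\begin{gathered}w_j\ell_j=|S_j|^2,\qquad w_j-\omega_j=\langle z_j,S_j+T_j\rangle,\qquad w_j\ge\underline v_{j^-},\qquad\omega_j\ge\underline v_j,\\ D_j:=w_j-2\langle z_j,S_j\rangle=\omega_j-|z_j|^2\ell_j>0.\end{gathered}\tag{10}$$

Define
$$\underline S_j=\sum_{l\succeq j}(\underline s_l+\underline d_l),\qquad \nu_j=\frac{\underline v_j}{1+2[-\langle z_j,\underline S_j\rangle]^+/\underline v_{j^-}}.$$
Every trial state satisfies

$$\omega_j\ell_j=|T_j|^2,\qquad S_j\ge T_j\ge\underline S_j,\qquad w_j/D_j\ge\nu_j/\underline v_j.\tag{11}$$

Its *slopes* are $\sigma_j=2S_j/D_j$. They define a linear system, solved from the leaves to the root:

$$\dot T_j=f_j+\sum_{k:\,k^-=j}\dot S_k,\qquad\dot\ell_j=y_j+\langle\sigma_j,\dot T_j\rangle,\qquad\dot S_j=\dot T_j+z_j\dot\ell_j.\tag{12}$$

The inputs are $y\in\mathbb R^n$ and $f\in\mathbb C^J$, with $f_j=0$ for $j\notin J$. The $n+2$ outputs are
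$$o_i=\sum_{j\preceq i}\langle z_j,\dot S_j+\dot T_j\rangle\quad(1\le i\le n),\qquad o_P=\mathrm{Re}\,\dot S_1,\qquad o_\Lambda=\sum_jr_j\dot\ell_j.$$

Write each output as $o_i=\sum_kA_{ik}y_k+\sum_{j\in J}\langle\pi_{ij},f_j\rangle$. *Sensitivity bounds* are finite matrices $\underline A$, $\bar A\ge0$ and $B\ge0$ such that every trial state satisfies
$$A_{ik}\ge\underline A_{ik},\qquad|A_{jk}|\le\bar A_{jk},\qquad|\pi_{ij}|\le B_{ij}$$
for all outputs $i$, lines $k$ and buses $j\in J$. Explicit bounds are given below. Let $B_J$ consist of the rows of $B$ indexed by $J$, and let $K=\mathrm{diag}(\kappa_j)_{j\in J}$.

**Condition C.** There are sensitivity bounds for which $KB_J$ has spectral radius less than 1 and the following holds. With
$$\tilde B=B(\mathrm{Id}-KB_J)^{-1},\qquad\tilde A=\underline A-\tilde BK\bar A,$$
and $\alpha_0=0$, the form

$$\mathcal Q_i(\alpha)=\sum_{k=1}^n\frac{\nu_k\tilde A_{ik}}{|z_k|^2}(\alpha_k-\alpha_{k^-})^2-\sum_{j\in J}\tilde B_{ij}\chi_j\alpha_j^2\tag{13}$$

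is positive definite on $\mathbb R^n$ for every output $i$.

When $J=\emptyset$, Condition C says only that $\underline A>0$.

**Lemma 2.** *Under Condition C there is $\delta_0>0$, depending only on the data, with the following property. Take a feasible point of ROPF and a trial state $(s,d',T',S',\ell',w,\omega)$ with the same $s$. Define $v'$ from $S',T'$ by (2), with $v'_0=v_0$. Suppose that $w_j\ge v_{j^-}$ and $d_j'=h_j(v_j')$ for all $j$. Then*

$$y_j:=\frac{w_j\ell_j-|S_j|^2+|S_j-S_j'|^2}{D_j}\ge\frac{\nu_j}{\underline v_j}\gamma_j,\tag{14}$$

*and each of $v_i'-v_i$ ($1\le i\le n$), $P-P'$ and $\Lambda-\Lambda'$ is at least $\delta_0\sum_jy_j$.*

*Proof.* Since $w_j\ge v_{j^-}$, we have $w_j\ell_j-|S_j|^2\ge w_j\gamma_j$. With (11), this gives (14).

Put $\dot T=T-T'$, $\dot S=S-S'$, $\dot\ell=\ell-\ell'$ and $f=d-d'$. By (10),
$$D_j\big(\dot\ell_j-\langle\sigma_j,\dot T_j\rangle\big)=w_j\dot\ell_j-2\langle S_j',\dot S_j\rangle=D_jy_j.$$
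So these differences solve (12), with outputs $v_i'-v_i$, $P-P'$ and $\Lambda-\Lambda'$.

Let $\alpha_j=\sum_{k\preceq j}|z_k|\sqrt{y_k/\nu_k}$. Lemma 1, (8) and (14) give $|d_j-h_j(v_j)|\le\chi_j\alpha_j^2$. Also $|h_j(v_j)-h_j(v_j')|\le\kappa_j|o_j|$. Writing $\chi\alpha^2$ for the vector $(\chi_j\alpha_j^2)_{j\in J}$, we obtain, componentwise,
$$|f|\le\chi\alpha^2+K(\bar Ay+B_J|f|).$$
The matrix $(\mathrm{Id}-KB_J)^{-1}$ is nonnegative, so $B|f|\le\tilde B(\chi\alpha^2+K\bar Ay)$. Therefore
$$o_i\ge(\underline Ay-B|f|)_i\ge(\tilde Ay-\tilde B\chi\alpha^2)_i=\mathcal Q_i(\alpha).$$
Finally, $\sum_ky_k=\sum_k\nu_k(\alpha_k-\alpha_{k^-})^2/|z_k|^2$ is a fixed quadratic form in $\alpha$. Each $\mathcal Q_i$ dominates a positive multiple of it. ∎

**Theorem 3.** *Assume A1, A2 and Condition C.*

*(a) There is $\delta>0$ such that, for every feasible point of ROPF, OPF has a feasible point with the same $s$ and*
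$$v\le v'\le\hat v(s),\qquad P'\le P-\delta\sum_j\gamma_j,\qquad\Lambda'\le\Lambda-\delta\sum_j\gamma_j.$$

*(b) ROPF is exact. The two problems have the same set of feasible $s$, and this set is convex if $\mathcal S$ is.*

*Proof.* Fix a feasible point of ROPF and $\varepsilon\in(0,1]$. Given $\xi\in\mathbb R^n$, with $\xi_0=v_0$, we build a trial state from the leaves upward. Put $d_j'=h_j(\xi_j)$ and define $T_j'$ by (1). The function
$$\varphi_j(\omega)=\omega+2\langle z_j,T_j'\rangle+|z_j|^2|T_j'|^2/\omega$$
increases strictly to infinity on $\omega>|z_j||T_j'|$. Let $\omega_j$ be the least number such that
$$\omega_j\ge\max\{\underline v_j,\ |z_j||T_j'|+\varepsilon\},\qquad\varphi_j(\omega_j)\ge\max\{v_{j^-},\ \xi_{j^-}\}.$$
Set $w_j=\varphi_j(\omega_j)$, $\ell_j'=|T_j'|^2/\omega_j$ and $S_j'=T_j'+z_j\ell_j'$. Substitution verifies (10). Define $v'$ by (2).

The map $\xi\mapsto v'$ is continuous. Since $|S_j'|\le2|T_j'|$ and the $h_j$ are bounded, all primed variables are bounded independently of $\xi$ and $\varepsilon$. Brouwer's theorem gives a fixed point $\xi=v'$. Lemma 2 applies there, so $v'\ge v$ and $\sum_jy_j\le\Lambda/\delta_0$.

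At the fixed point, $w_j\ge v'_{j^-}$. If this inequality is strict, then $\omega_j=v_j'+w_j-v'_{j^-}>\underline v_j$. Minimality of $\omega_j$ then forces $\omega_j=|z_j||T_j'|+\varepsilon$, and hence $D_j\le2\varepsilon$. In either case $w_j$ is bounded independently of $\varepsilon$.

Let $\varepsilon\to0$ along a sequence on which these variables converge. Suppose that $w_j>v'_{j^-}$ in the limit. Then $D_j\to0$. Since $y_j$ is bounded, (14) gives, in the limit,
$$S_j'=S_j,\qquad w_j\ell_j=|S_j|^2\le v_{j^-}\ell_j.$$
As $w_j>v_{j^-}$, it follows that $\ell_j=0$ and $S_j'=0$. But then $D_j\to w_j>0$, a contradiction.

Thus $w_j=v'_{j^-}$ for all $j$, and the limit satisfies (1)–(4). By A2, $\underline v\le v\le v'\le\hat v(s)\le\bar v$. Lemma 2 now gives (a) with $\delta=\delta_0\min_j\nu_j/\underline v_j$.

If an optimal solution of ROPF had $\gamma\ne0$, part (a) would give a cheaper feasible point. So $\gamma=0$, which is (3). Lemma 1 and (8) then give (4). The statement about feasible $s$ follows from (a). ∎

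*2) A closed-form condition:* The matrix $\underline A$ can be found by one sweep along each path.

**Lemma 4.** *For each line $k$, choose real numbers $c_j$, $j\prec k$, and put $\Delta_j=z_k-\sum_{j\prec l\prec k}c_lz_l$. Suppose that every trial state satisfies*

$$c_j+\langle\sigma_j,\Delta_j\rangle\ge0\qquad(j\prec k).\tag{15}$$

*Let $\underline A_{ik}$ be the output $o_i$ for $f=0$, $\dot\ell_k=1$, $\dot\ell_j=-c_j$ for $j\prec k$, and $\dot\ell_j=0$ elsewhere. These numbers do not depend on the trial state. If they are all positive, then $A\ge\underline A$ in every trial state.*

*Proof.* This vector $\dot\ell$ solves (12) with $y_k=1$, with $y_j=-c_j-\langle\sigma_j,\Delta_j\rangle\le0$ for $j\prec k$, and with $y_j=0$ elsewhere. Hence $A_{ik}=\underline A_{ik}+\sum_{j\prec k}|y_j|A_{ij}$. Induct on the depth of $k$. ∎

Suppose now that $|\sigma_j|\le\bar\sigma_j$ in every trial state. If $\mathcal S$ is bounded, then (1) and $0\le\ell_j\le|T_j|^2/\underline v_j$ give bounds $|T_j|\le\bar T_j$ recursively from the leaves. By (10)–(11), we may take

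$$\bar\sigma_j=\frac{2\bar T_j}{\underline v_j-|z_j|\bar T_j}\tag{16}$$

whenever the denominator is positive.

Let $L_{ij}=\sum_{l\preceq i,\ l\preceq j}|z_l|$, $L_j=L_{jj}$, $L_0=0$ and $\nu=\min_j\nu_j$. Define
$$H_j=\sum_{k\preceq j}\frac{|z_k|}{L_{k^-}+L_k},\qquad M=\max_j\exp\sum_{l\preceq j}|z_l|\bar\sigma_l,$$
$$m_k=\min_{j\preceq k}\frac{\langle z_j,z_k\rangle}{|z_j||z_k|}-\sum_{j\prec k}|z_j|\bar\sigma_j,\qquad m_k^0=\frac{r_k}{|z_k|}-\sum_{j\prec k}r_j\bar\sigma_j.$$
With sums over $j\in J$, also define
$$g=2M\max_{i,k}\sum_j\kappa_j\max(L_{ij},L_{kj}),$$
$$e_k=\frac2\nu\max_i\sum_{j\succeq k}L_{ij}H_j\chi_j,\qquad e^0=\frac1\nu\max_i\sum_jL_{ij}\chi_j.$$

**Theorem 5.** *Assume A1 and A2. Condition C holds, and ROPF is exact, if $g<1$ and every line $k$ satisfies*

$$\frac{M(g+e_k)}{1-g}<m_k,\qquad\frac{Mg(1+e_k)}{1-g}+Me^0<m_k^0.\tag{17}$$

*Proof.* In this proof $i$ denotes a bus. The row $\Lambda$ has the same bounds as the row $P$. Put $G_{ik}=2L_{ik}-|z_k|$ if $k\preceq i$, and $G_{ik}=2L_{ik}$ otherwise. Thus $G_{ik}/2>0$ is the length shared by the paths from the root to bus $i$ and to the midpoint of line $k$.

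*Sensitivity bounds.* In Lemma 4 take $c_j=\bar\sigma_j|z_k|$. Let $t=\sum_{j\prec l\prec k}\bar\sigma_l|z_l|$. Since $m_k>0$, every cosine in the definition of $m_k$ exceeds $t$. Hence $|\Delta_j|^2\le|z_k|^2(1-2t^2+t^2)\le|z_k|^2$, and (15) holds. Bounding the resulting outputs from below, we may take
$$\underline A_{ik}=m_k|z_k|G_{ik},\qquad\underline A_{Pk}=m_k^0|z_k|.$$
A flow passing through line $j$ in (12) grows by a factor of at most $1+|z_j|\bar\sigma_j$. So we may take
$$\bar A_{jk}=M|z_k|G_{jk},\qquad B_{ij}=2ML_{ij},\qquad B_{Pj}=M.$$

*Voltage feedback.* Shared path lengths in a tree satisfy $G_{ik}\ge\min(2L_{ij},G_{jk})$. Thus $L_{ij}G_{jk}\le G_{ik}\max(L_{ij},L_{kj})$, and

$$\sum_{j\in J}B_{ij}\kappa_jG_{jk}\le gG_{ik},\qquad\sum_{j\in J}B_{Pj}\kappa_jG_{jk}\le g.\tag{18}$$

In particular, $B_JK$ and $KB_J$ have spectral radius at most $g$.

*Load errors.* Given $\alpha\in\mathbb R^n$, put $y_k=\nu_k(\alpha_k-\alpha_{k^-})^2/|z_k|^2$. The Cauchy–Schwarz inequality gives
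$$\alpha_j^2\le\frac{H_j}{\nu}\sum_{k\preceq j}|z_k|G_{kk}y_k.$$
Let $j\succeq k$. If $i\succeq k$, then $G_{kk}=G_{ik}$. Otherwise $2L_{ij}=G_{ik}$ and $G_{kk}\le2L_{kj}$. The two cases together give

$$(B\chi\alpha^2)_i\le M\sum_ke_k|z_k|G_{ik}y_k.\tag{19}$$

The matrix of the form $\sum_k(\alpha_k-\alpha_{k^-})^2/|z_k|$ has inverse $(L_{ij})$. The spectral radius of $(L_{ij}\chi_j)$, with $\chi_j=0$ for $j\notin J$, is at most its largest row sum $\nu e^0$. Hence

$$(B\chi\alpha^2)_P\le Me^0\sum_k|z_k|y_k.\tag{20}$$

Now expand $\tilde B=B\sum_{p\ge0}(KB_J)^p$ and apply (18)–(20):
$$\mathcal Q_i(\alpha)\ge\sum_k\Big(m_k-\frac{M(g+e_k)}{1-g}\Big)|z_k|G_{ik}y_k,$$
$$\mathcal Q_P(\alpha)\ge\sum_k\Big(m_k^0-\frac{Mg(1+e_k)}{1-g}-Me^0\Big)|z_k|y_k.$$
By (17), both are positive for $\alpha\ne0$. ∎

For ZIP loads, $g$ and $e^0$ are of the order of the relative voltage drop that those loads can cause. The number of buses does not appear explicitly. The quantity $e_k$ carries the additional factor $H_j\le1+\frac12\ln(L_j/|z_1|)$.

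*3) Constant-power loads:* In our notation, the hypothesis of [1, Theorem 4] is that for all $j\prec k$,

$$\underline v_{j^-}+2\Big\langle\underline S_j,\ \frac{z_k}{c}-\sum_{j\preceq l\prec k}z_l\Big\rangle>0,\qquad c=\min\Big\{\frac{r_k}{\sum_{l\prec k}r_l},\ \frac{x_k}{\sum_{l\prec k}x_l}\Big\}.\tag{21}$$

Condition C1 of [4] says that the recursive choice $c_j=2\langle[-\underline S_j]^+,\Delta_j\rangle/\underline v_j$ makes $\Delta_j-c_jz_j>0$ for all $j\prec k$.

**Corollary 6.** *Let $J=\emptyset$ and $r_j,x_j>0$ for all $j$. Each of (21) and C1 implies Condition C. Hence Theorem 3 contains [1, Theorem 4] and [4, Theorem 2].*

*Proof.* By (10),
$$\begin{aligned}D_j\big(c_j+\langle\sigma_j,\Delta_j\rangle\big)&=c_jw_j+2\langle S_j,\Delta_j-c_jz_j\rangle\\&=c_j\omega_j+2\langle T_j,\Delta_j\rangle+\ell_j\langle z_j,2\Delta_j-c_jz_j\rangle.\end{aligned}$$

Under (21), let all the $c_j$ equal a number slightly below $c$. Then $\Delta_j-c_jz_j>0$, and the first expression is nonnegative by (11) and (21). Under C1, use the $c_j$ given there. The second expression is then nonnegative by (11).

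In both cases (15) holds, and all the vectors $\Delta_j$ and $\Delta_j-c_jz_j$ are positive. So all outputs in Lemma 4 are positive. ∎

Both implications are strict. If all $z_j$ have the same argument, write $\Delta_j=t_jz_j$ and take $c_j=t_j(1-\nu_j/\underline v_j)$. All the vectors stay positive, and (15) follows from (11) and $1+\langle\sigma_j,z_j\rangle=w_j/D_j$. Thus Condition C holds for any amount of generation, whereas (21) and C1 fail on a three-line path with enough generation at its end. This agrees with the theory of uniform $r/x$ networks in [15].

### C. Sharpness on line networks

Consider the line network $0-1-\cdots-n$ with $z_j=r_j$ and $v_0=1$. Its only voltage-dependent load is $h_k(v)=b\sqrt v$, at a bus $k<n$. Let $\eta=bL_k\in(0,\frac12)$ be the voltage drop caused by this load. Take $\mathcal S=[-\beta,\beta]^n\subset\mathbb R^n$ and
$$\underline v_n=(1-\eta)^2,\qquad\underline v_j=(1-2\eta)^2\ \ (1\le j<n),\qquad\bar v_j=(1+\eta)^2.$$
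A1 and A2 hold for small $\beta$.

**Theorem 7.** *For these networks the following hold.*

*(a) Let $\beta=0$ and $F=\Lambda$. In the SOC relaxation, replace (4) by any convex constraint on $(v_k,d_k)$ that admits the graph of $h_k$ over $[\underline v_k,\bar v_k]$. The resulting relaxation is not exact, however small $\eta$ is.*

*(b) For each $\lambda<1$ there is $\eta_0>0$, depending only on $\lambda$, with the following property. If $\eta\le\eta_0$ and $\eta H_k\le\lambda$, then ROPF is exact for all sufficiently small $\beta$.*

*(c) If $\eta>1/H_k+1/(H_n-H_k)$, then for every $\beta>0$ the set of $s$ feasible for OPF is not convex.*

*Proof.* The feasible set of OPF is compact, and its flows are real. Put $U_j=\sqrt{v_j}$ and $I_j=T_j/U_j$. Then $\ell_j=I_j^2$ and $U_{j-1}=|U_j+r_jI_j|$. When all the numbers $U_j+r_jI_j$ are positive, (1)–(4) are equivalent to

$$s_j=U_j\big(I_j-I_{j+1}-b\,\mathbf 1_{j=k}\big),\qquad I_j=\frac{U_{j-1}-U_j}{r_j},\qquad I_{n+1}=0.\tag{22}$$

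Summing the voltage drops then gives

$$U_n=1-\eta-\sum_jL_js_j/U_j.\tag{23}$$

For $s=0$ all flows are nonnegative, so the unique solution is $U_j^0=1-bL_{\min(j,k)}$, with loss $b^2L_k$. By compactness, feasible points converge to this solution as $s\to0$. They therefore satisfy (22)–(23) when $s$ is small.

(a) The function $h_k$ is strictly concave, and $(1-\eta)^2$ lies in the interior of $[\underline v_k,\bar v_k]$. So for $b'$ slightly below $b$, the convex constraint admits $v_k=(1-b'L_k)^2$ and $d_k=b'\sqrt{v_k}$. The power flow with current $b'$ is then feasible for the relaxation, and its loss is $b'^2L_k<b^2L_k$.

(b) For small $\eta$ and then small $\beta$, induction from the leaf gives $|T_j|\le2b$ for $j\le k$ in every trial state. For $j>k$, the bounds on $|T_j|$ tend to zero with $\beta$. By (16), $\sum_jr_j\bar\sigma_j\le5\eta$.

It follows that $M$, $\nu$, $m_j$, $m_j^0$, $2\kappa_k/b$ and $2\chi_k/b$ are all $1+O(\eta)$, with absolute constants. Hence $g$ and $e^0$ are $O(\eta)$, and $e_j\le\eta H_k(1+O(\eta))$. So (17) holds when $\eta_0$ is small.

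(c) Put $\alpha_j=H_j/H_k$ for $j\le k$, and $\alpha_j=(H_n-H_j)/(H_n-H_k)$ for $j\ge k$, with $\alpha_0=0$. Let $\phi_j=U_j^0\alpha_j$. Since $\phi_0=\phi_n=0$, the two profiles $U^0\pm t\phi$ define feasible points through (22) for small $t>0$.

The midpoint of their load vectors is $t^2q$, where
$$q_j=\phi_j(\iota_j-\iota_{j+1}),\qquad\iota_j=(\phi_{j-1}-\phi_j)/r_j,\qquad\iota_{n+1}=0.$$
Let $Q=-\sum_jL_jq_j/U_j^0$. If this midpoint were feasible for a sequence $t\to0$, then (23) would give $U_n=1-\eta+t^2(Q+o(1))$. It therefore suffices to show that $Q<0$.

Summation by parts gives
$$2Q=\sum_j\frac2{r_j}\big(U_j^0\alpha_j-U_{j-1}^0\alpha_{j-1}\big)\big(L_j\alpha_j-L_{j-1}\alpha_{j-1}\big).$$
With $I_j^0=b\,\mathbf 1_{j\le k}$, the $j$th term equals
$$\frac{U_j^0L_{j-1}+U_{j-1}^0L_j}{r_j}(\alpha_j-\alpha_{j-1})^2+(U_j^0-L_jI_j^0)\alpha_j^2-(U_{j-1}^0-L_{j-1}I_j^0)\alpha_{j-1}^2.$$
The last two terms telescope to $-bL_k\alpha_k^2=-\eta$. Since $U^0\le1$,
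$$2Q\le\sum_j\frac{(\alpha_j-\alpha_{j-1})^2}{H_j-H_{j-1}}-\eta=\frac1{H_k}+\frac1{H_n-H_k}-\eta<0.\qquad∎$$

In case (c), every convex relaxation of the feasible set contains a point whose load is an infeasible midpoint $\tilde s$. It is therefore inexact for the cost $\Lambda+R\|s-\tilde s\|^2$ when $R$ is large.

For $r_j=2^j$ we have $H_j-H_{j-1}\ge\frac13$. Given $\lambda>1$, choose $k$ large, set $\eta=\lambda/H_k$, and then choose $n$ large. Case (c) applies, with $\eta H_k=\lambda$ and $\eta$ arbitrarily small. Thus no convex relaxation can dispense with the factor $H_k$ or improve the constant 1 in (b).

## IV. CASE STUDY

We apply Theorem 5 to the 56-bus Southern California Edison circuit of [1, Table III], using the bus numbers given there. Units are Ω, MVA and kV². The figures are hand calculations from that table, rounded in the safe direction.

### A. Operating ranges

We take $v_0=144$ and voltage limits of 0.95 and 1.10 p.u. The photovoltaic (PV) plant at bus 45 supplies up to 5 MW at unity power factor. Each of the four capacitors supplies up to 0.6 Mvar and is treated as a reactive source, as in [1].

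At nominal voltage, a load with peak $W_j$ has a constant-impedance part of magnitude $\zeta_jW_j$, a constant-current part of magnitude $\zeta_j'W_j$, and a constant-power part of magnitude at most $(1-\zeta_j-\zeta_j')W_j$. Each part has lagging power factor at least 0.9. We allow any composition with
$$2\zeta_j+\zeta_j'\le\tfrac12 .$$
This includes the case in which half of every peak load is constant-current.

Each load then has magnitude at most $1.0525\,W_j$, and $\kappa_j\le W_j/547$ and $\chi_j\le0.296\,W_j$. With $\underline d=0$, A2 holds because
$$\hat v_j\le144+2(5\cdot1.767+0.6\cdot9.2)<174.24.$$

### B. Verifying the sufficient condition

Induction from the leaves and (16) give Table II.

TABLE II: Bounds in every trial state.

| Lines | Total impedance magnitude | $\bar T_j$ | $\bar\sigma_j$ |
|---|---|---|---|
| 11 lines from the substation to bus 45 | 4.592 | 5.9 | 0.094 |
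| 18 other lines that feed a capacitor | 10.1 | 1.2 | 0.019 |
| 26 remaining lines | 30.5 | 0.41 | 0.0064 |

A line in the second or third class feeds a peak load of at most 0.847 or 0.378, respectively, and these two classes together lose at most 0.16. The total peak load is 3.835. On the first class, the real flows therefore lie in $[-5,4.7]$ and the reactive flows in $[-2.4,3.1]$.

It follows that $M\le1.55$, $\nu\ge124$ and $m_k^0\ge0.23$. Since $L_j\le8$, we also have $H_j\le2.5$. The network data give
$$\max_i\sum_jL_{ij}W_j\le11.8,\qquad\max_{i,k}\sum_j\max(L_{ij},L_{kj})W_j\le14.2.$$
Hence $g\le0.081$, $e^0\le0.029$ and $e_k\le0.141$. The left side of the second inequality in (17) is at most $0.21<0.23$.

For the first inequality there are two cases.

- If the impedance angle of line $k$ exceeds $60^\circ$, then $m_k\ge0.58$, and the left side is at most 0.38.
- For every other line, $m_k\ge0.23$ and $\max_i\sum_{j\succeq k}L_{ij}W_j\le3$. Then $e_k\le0.036$, and the left side is at most 0.20.

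So ROPF is exact on this circuit for all these load compositions and every cost allowed in Section II-B.

**Remark 1.** *The bound $\frac12$ comes from the scalar estimates of Theorem 5 and Table II. We do not claim that it is the largest value allowed by Condition C.*

## V. CONCLUSION

We have extended the exactness theorems of [1] and [4] to radial networks with ZIP and other smooth voltage-dependent loads, under a condition that can be checked before solving the relaxation. On resistive line networks with one constant-current load, the resulting threshold is asymptotically sharp. Line limits, voltage upper bounds not covered by A2, and unbalanced networks remain outside these results.
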